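\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Observation times in dynamical phase retrieval]{The number of observation times in Schr\"odinger phase retrieval on finite graphs}
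\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_Q=\Delta_G+Q$ be a Schr\"odinger operator on a connected graph $G$ with $n$ vertices. We ask how many times $t_1,\ldots,t_N$ are needed for the moduli
\[
|e^{-it_mH_Q}u_0(j)|,\qquad 1\le m\le N,\ j\in V,
\]
to determine every initial state up to a global phase. Jaming and Mayeli gave a sufficient spectral criterion for uniqueness and proved that almost every potential satisfies it. Their sampling argument uses $n^2-n+1$ times.

We first replace their criterion, for $B_2$ spectra, by a necessary and sufficient one, under which $3n-3$ times are enough. Our main result gives the least number of times up to an absolute constant factor, for every connected graph and almost every potential. This number lies between $(n-1)/(3r)$ and $\lceil 96n/r\rceil$, where $r$ is the largest rank of the adjacency matrix across a cut of $G$. Hence a number of times independent of $n$ suffices on graphs of bounded degree and on almost all graphs. Complete graphs and stars need at least $n$ times, and $n+1$ times suffice on every connected graph.
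\end{abstract}

\maketitle

\section{Introduction}

Measuring the position of a quantum particle on a graph reveals the modulus of its wave function at one instant. The phases have to be inferred from measurements at further instants, and each instant is a separate experimental setting. This paper determines, up to a constant factor, how many instants are needed when the potential is generic. The answer depends on the graph only through its order and one rank parameter.

\subsection{Background and motivation}

Pauli asked whether a wave function is determined by its position and momentum distributions. It is not, and Jaming \cite{Ja14,Ja25} proposed to observe instead the position distribution along a Schr\"odinger evolution. On the real line, Pineau, Ramos and Taylor \cite{PRT} proved uniqueness from an interval of times for a large class of potentials. For the free equation no finite set of times is enough, by a theorem of Fang and Hou \cite{FH}. In contrast, Liehr, Omer, Pineau and Taylor \cite{LOPT} showed that two measurements suffice on $L^2(\R)$ if the unitary operator relating them may be chosen freely.

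The problem on finite graphs was raised in \cite{Ja25} and studied by Jaming and Mayeli \cite{JM}. We strengthen the two main theorems of \cite{JM}.

\subsection{Problem setting}

Throughout, $G=(V,E)$ is a connected simple graph on $V=\{1,\ldots,n\}$, $n\ge2$, with adjacency matrix $A$ and combinatorial Laplacian $\Delta_G$. For a potential $Q\in\R^V$ we write
\[
H_Q=\Delta_G+Q=\diag(q_1,\ldots,q_n)-A,\qquad q_j=Q(j)+\deg j.
\]
Let $(\phi_k)_{k=1}^n$ be a real orthonormal eigenbasis of $H_Q$, with eigenvalues $\lambda_k$, and let $\Phi=\bigl(\phi_k(j)\bigr)_{j,k}$.

A set or tuple $\tau$ of real times \emph{does phase retrieval} for $H_Q$ if, for all $u_0,v_0\in\C^V$, the equalities
\[
|e^{-itH_Q}u_0(j)|=|e^{-itH_Q}v_0(j)|,\qquad t\in\tau,\ j\in V,
\]
force $v_0=\omega u_0$ with $|\omega|=1$.

\begin{problem}
Determine the least number $N(G,Q)$ of times in a tuple that does phase retrieval for $H_Q$. (We set $N(G,Q)=\infty$ if there is no such tuple.)
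\end{problem}

The following conditions are used in \cite{JM}.
\begin{itemize}
\item[$B_2$:] $\lambda_k+\lambda_\ell=\lambda_{k'}+\lambda_{\ell'}$ only when $\{k,\ell\}=\{k',\ell'\}$.
\item[(I):] The matrix $\bigl(\phi_k(j)^2\bigr)_{j,k}$ is invertible.
\item[(S):] No two of the $\phi_k$ have disjoint supports.
\end{itemize}
By \cite[Theorem 1.5]{JM}, these three conditions imply that every interval $[0,T]$, $T>0$, does phase retrieval. They hold for almost every $Q$, which gives generic uniqueness \cite[Theorem 1.6]{JM}. The proof of \cite[Proposition 2.9]{JM} takes one sample per frequency $\lambda_k-\lambda_\ell$ and yields $N(G,Q)\le n^2-n+1$. We are not aware of a better bound in the literature.

\subsection{Frame interpretation}

Observation at time $t$ is measurement in the orthonormal basis formed by the columns of $e^{itH_Q}$. A tuple of $N$ times therefore produces a frame which is a union of $N$ orthonormal bases. Four generic bases do phase retrieval \cite{MV}, and for $n\ge3$ no three bases do \cite{CHST,HK}. Thus $N(G,Q)\ge4$ for $n\ge3$.

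The closest result on measurements generated by a dynamics is due to Kech \cite{Ke}. For suitable unitary dynamics, he showed that there is an $n$-outcome measurement which identifies all density matrices from $n+1$ times, and one which identifies the states of a semialgebraic set $\mathcal R$ from about $2\dim\mathcal R/(n-1)$ times.

In \cite{MV,Ke} the measurement itself is chosen, out of a family with at least of order $n^2$ parameters. Here it is prescribed, and only the potential and the times vary. As we shall see, this restriction costs a constant factor on some graphs and a factor of order $n$ on others.

\subsection{Main results}

We first replace Condition (I) by a weaker one.
\begin{itemize}
\item[(D):] The vectors $\bigl(|\phi_k(j)|\bigr)_{j\in V}$, $k=1,\ldots,n$, are pairwise distinct.
\end{itemize}

\begin{theorem}\label{thm:criterion}
Let $T>0$ and suppose that $H_Q$ satisfies Condition $B_2$. The following are equivalent:
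\begin{enumerate}
\item the interval $[0,T]$ does phase retrieval;
\item Conditions \textup{(S)} and \textup{(D)} hold;
\item almost every $\tau\in[0,T]^{3n-3}$ does phase retrieval.
\end{enumerate}
\end{theorem}

This theorem is elementary. The necessity of (S) and (D) is \cite[Lemmas 4.1 and 4.4]{JM}, and their sufficiency is anticipated by the five-vertex graph treated in \cite[Example 2.7]{JM}.

Our main theorem involves the \emph{maximal cut-rank}
\[
r(G)=\max_{S\subset V}\ \rank A_{S,V\setminus S},
\]
where $A_{J,K}$ is the submatrix with rows $J$ and columns $K$. This is the maximum of the cut-rank function of \cite{OS}, with ranks taken over $\R$ in place of $\mathbb F_2$. Clearly $1\le r(G)\le n/2$. We call $Q$ \emph{generic} if its $n$ values are algebraically independent over $\QQ$. Lebesgue-almost every potential is generic.

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph with $n\ge2$ vertices and let $r=r(G)$.
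\begin{enumerate}
\item[(a)] If $Q$ is generic and $N\ge\min\{n+1,\,96n/r\}$, then almost every $\tau\in\R^N$ does phase retrieval for $H_Q$.
\item[(b)] For every $Q\in\R^V$, no tuple of fewer than $(n-1)/(3r)$ times does phase retrieval for $H_Q$.
\end{enumerate}
In particular, for almost every potential,
\[
\frac{n-1}{3\,r(G)}\le N(G,Q)\le\left\lceil\frac{96\,n}{r(G)}\right\rceil .
\]
\end{theorem}

The times in (a) may be taken in an arbitrarily short interval, and the same times work for all initial states.

\begin{corollary}\label{cor:families}
Let $G$ be connected and let $Q$ be generic.
\begin{enumerate}
\item If all degrees of $G$ are at most $d$, then $N(G,Q)\le192\,d$.
\item The proportion of graphs on $\{1,\ldots,n\}$ that are connected and satisfy $N(G,Q)\le200$ for every generic $Q$ tends to $1$ as $n\to\infty$.
\item If $G$ is a tree with matching number $m$, then $(n-1)/(3m)\le N(G,Q)\le\lceil96n/m\rceil$.
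\item If $G$ is a complete graph or a star, then $n\le N(G,Q)\le n+1$.
\end{enumerate}
\end{corollary}

By (4), the bound $n+1$ in Theorem \ref{thm:main} is within one of the best bound valid for all connected graphs. On paths, cycles and grids of fixed dimension, (1) gives a frame with $O(n)$ vectors, where the sampling argument of \cite{JM} gives about $n^3$.

\subsection{Organization of the paper}

Section \ref{sec:criterion} restates the problem in terms of matrices of rank at most two and proves Theorem \ref{thm:criterion}. Section \ref{sec:generic} proves Theorem \ref{thm:main}(a). There we show that a matrix which escapes too many measurements forces a Cauchy-like block in $\Phi$ (Proposition \ref{prop:structure}), and that such a block forces a small cut-rank (Proposition \ref{prop:rigidity}). Section \ref{sec:obstructions} contains the lower bounds and the proof of Corollary \ref{cor:families}. Section \ref{sec:conclusion} lists what remains open.

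\section{The spectral criterion}\label{sec:criterion}

\subsection{Reduction to matrices of rank two}

For a complex $n\times n$ matrix $X$ and $z\in(\C^*)^n$, put
\[
f_j(X,z)=\sum_{k,\ell=1}^nX_{k\ell}\,\frac{z_k}{z_\ell}\,\phi_k(j)\phi_\ell(j),
\qquad
Z_X=\{z\in(\C^*)^n: f_j(X,z)=0\text{ for all }j\in V\}.
\]
Let $z(t)=(e^{-it\lambda_k})_{k=1}^n$. If $u_0=\Phi a$, $v_0=\Phi b$ and $X=aa^*-bb^*$, then
\begin{equation}\label{eq:lift}
|e^{-itH_Q}u_0(j)|^2-|e^{-itH_Q}v_0(j)|^2=f_j\bigl(X,z(t)\bigr).
\end{equation}
Moreover, $X=0$ exactly when $u_0$ and $v_0$ agree up to a global phase.

As in Conca, Edidin, Hering and Vinzant \cite{CEHV}, we allow all complex matrices of rank at most two. Let
\[
\mathcal B_N=\bigcup_{1\le\rank X\le2}(Z_X)^N\subset(\C^*)^{nN}.
\]
This set is Zariski closed, being the projection of a closed set along the projective variety of matrices of rank at most two.

\begin{lemma}\label{lem:onetuple}
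If $(z(t_1),\ldots,z(t_N))\notin\mathcal B_N$ for one real tuple $(t_1,\ldots,t_N)$, then almost every $\tau\in\R^N$ does phase retrieval.
\end{lemma}

\begin{proof}
Choose a Laurent polynomial $P$ that vanishes on $\mathcal B_N$ and not at the given point. The analytic function $\tau\mapsto P(z(t_1),\ldots,z(t_N))$ is not identically zero, so its zero set in $\R^N$ is null. Every $\tau$ outside this set does phase retrieval, by \eqref{eq:lift}.
\end{proof}

A matrix of rank at most two can be written as
\begin{equation}\label{eq:param}
X_{k\ell}=\det(\xi_k,\eta_\ell),\qquad \xi_k,\eta_\ell\in\C^2,
\end{equation}
and we may take $\xi_k=0$ for each zero row and $\eta_\ell=0$ for each zero column.

\subsection{Proof of Theorem \ref{thm:criterion}}

Clearly (3) implies (1). If $\phi_k$ and $\phi_\ell$ have disjoint supports, then $\phi_k+\phi_\ell$ and $\phi_k-\phi_\ell$ give the same data at all times. If $|\phi_k|=|\phi_\ell|$, then so do $\phi_k$ and $\phi_\ell$. Hence (1) implies (2). We now assume (2) and prove (3).

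\smallskip
\noindent{\bf Step 1.} {\em If $\rank X\le2$ and $z(t)\in Z_X$ for all $t\in\R$, then $X=0$.}

By Condition $B_2$, the differences $\lambda_k-\lambda_\ell$ with $k\ne\ell$ are nonzero and distinct. Linear independence of exponentials gives, for all $j$,
\[
X_{k\ell}\phi_k(j)\phi_\ell(j)=0\quad(k\ne\ell),\qquad \sum_kX_{kk}\phi_k(j)^2=0.
\]
By (S), $X$ is diagonal, so it has at most two nonzero entries. Summing the second identity over $j$ shows that its trace is zero. If $X\neq0$, that identity therefore reads $\phi_k^2=\phi_\ell^2$ for some $k\ne\ell$, contrary to (D).

\smallskip
\noindent{\bf Step 2.} {\em Choice of the times.}

Let $\mathcal R_m$ be the projective variety of classes $[X]$ such that $\rank X\le2$ and $z(t_1),\ldots,z(t_m)\in Z_X$. Take $t_1=0$. Then $[X]\in\mathcal R_1$ means that $\Phi X\Phi^T$ has rank at most two and zero diagonal.

Such matrices are given by \eqref{eq:param} with $\det(\xi_j,\eta_j)=0$ for all $j$. These parameters form an irreducible variety of dimension $3n$. The action $(\xi,\eta)\mapsto(g\xi,g\eta/\det g)$ of $GL_2(\C)$ preserves the matrix, and it is free where the $\xi_j$ span $\C^2$. The matrices thus form a cone of dimension at most $3n-4$, and $\dim\mathcal R_1\le3n-5$.

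If $\mathcal R_m$ is not empty, pick one point $[X]$ on each of its irreducible components. By Step 1 and analyticity, each of the sets $\{t:z(t)\in Z_X\}$ is discrete. Choosing $t_{m+1}$ outside these finitely many sets gives $\dim\mathcal R_{m+1}<\dim\mathcal R_m$. We can thus arrange $\mathcal R_{3n-3}=\emptyset$, and Lemma \ref{lem:onetuple} gives (3). \qed

\subsection{An example}

\begin{example}[Conditions $B_2$ and (S) without (D)]
Let $G$ be the triangle and $H_Q=\diag(0,0,-1)-A$. The vectors $(1,1,\pm\sqrt2)$ and $(1,-1,0)$ are eigenvectors, with eigenvalues $-1\mp\sqrt2$ and $1$. Conditions $B_2$ and (S) hold, while (D), and hence phase retrieval, fails. So (D) has to be added to the hypotheses of \cite[Theorem III.4]{Ja25}, where $B_2$ and (S) were introduced.
\end{example}

\section{Generic potentials}\label{sec:generic}

In this section $Q$ is generic, so that $q_1,\ldots,q_n$ are algebraically independent over $\QQ$. We write $H=H_Q$ and $r=r(G)$.

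\subsection{Eigenvectors for a generic potential}

The passage from the Galois group to the minors in the next lemma is due to Emmrich \cite[Theorem 6]{Em}. A related irreducibility and monodromy argument appears in \cite[Section 5]{Li}.

\begin{lemma}\label{lem:galois}
The Galois group of $\chi(x)=\det(xI-H)$ over $\QQ(q)$ is the full symmetric group $S_n$. All minors of $\Phi$, of every size, are nonzero.
\end{lemma}

\begin{proof}
For $S\subset V$ let $P_S=\det\bigl(\diag(x_j)_{j\in S}+A_{S,S}\bigr)$. The polynomial $P_V$ has degree one in each variable. In a nontrivial factorization, the two factors would involve complementary sets of variables $S$ and $V\setminus S$, and comparing leading coefficients would give $P_V=P_SP_{V\setminus S}$. Let $\{i,j\}$ be an edge between $S$ and $V\setminus S$. The coefficient of $\prod_{\ell\ne i,j}x_\ell$ is $-1$ in $P_V$ and $0$ in the product. So $P_V$ is irreducible. Substituting $x_j=x-q_j$ and using Gauss's lemma, we see that $\chi$ is irreducible over $\QQ(q)$. Its roots are therefore simple and its Galois group is transitive.

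We continue by induction on $n$, the case of one vertex being trivial. Choose a vertex $v$ such that $G-v$ is connected. Let $L=\QQ(q_j:j\ne v)$, let $\chi_0\in L[x]$ be the characteristic polynomial of $H$ with row and column $v$ removed, and let $L'$ be its splitting field over $L$. Put $y=1/q_v$. Then $-y\chi\in L[y][x]$ is congruent to $\chi_0$ modulo $y$. By Hensel's lemma, the $n-1$ simple roots of $\chi_0$ lift uniquely to roots of $\chi$ in $L'[[y]]$. The remaining root then lies in $L'((y))$. The group $\operatorname{Gal}(L'/L)=S_{n-1}$ acts on $L'((y))$ coefficientwise. It fixes $\QQ(q)$ and induces every permutation of the $n-1$ lifts. A transitive subgroup of $S_n$ containing $S_{n-1}$ is $S_n$.

Finally, scale the eigenvectors so that their entries lie in the splitting field of $\chi$. The Galois group permutes them up to scalars, in the same way as it permutes the eigenvalues. If $\det\Phi_{J,K}=0$, it follows that $\det\Phi_{J,K'}=0$ for every $K'$ with $|K'|=|J|$. This is impossible, since the rows of $\Phi$ are independent.
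\end{proof}

We next use a valuation to express the large-potential limit. Fix $\eps\in\C$ transcendental over $\QQ(q)$ and put $d_j=\eps q_j$. The numbers $\eps,d_1,\ldots,d_n$ are algebraically independent, and
\[
\eps H=\diag(d_1,\ldots,d_n)-\eps A.
\]
The order of vanishing at $\eps=0$ is a valuation of $\QQ(d)(\eps)$, and it extends to a valuation $\nu:\C\to\R\cup\{\infty\}$. We call $x\in\C$ \emph{integral} if $\nu(x)\ge0$, and then write $\tilde x$ for its class in the residue field. Since $\nu$ is trivial on $\QQ(d)$, we regard $\QQ(d)$ as a subfield of the residue field.

Formula \eqref{eq:paths} below is the shortest-path expansion used in \cite[Section 3]{JM}. Lemma \ref{lem:galois} adds the freedom to decide which eigenvalue is attached to which vertex.

\begin{lemma}\label{lem:valuation}
For any enumeration $(\lambda_k)_{k\in V}$ of the eigenvalues, the extension $\nu$ can be chosen so that $\eps\lambda_k$ is integral with residue $d_k$ for every $k$. Put $\psi_k=\phi_k/\phi_k(k)$. Then $\eps^{-\dist(j,k)}\psi_k(j)$ is integral with residue
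\begin{equation}\label{eq:paths}
g_k(j)=\sum_{P}\ \prod_{i\in P\setminus\{k\}}\frac1{d_i-d_k}\ne0,
\end{equation}
where $P$ runs over the vertex sets of the shortest paths from $j$ to $k$.
\end{lemma}

\begin{proof}
For any extension $\nu$, the characteristic polynomial of $\eps H$ is monic, has integral coefficients, and reduces to $\prod_j(x-d_j)$. Its roots are therefore integral, and their residues are the $d_j$ in some order. By Lemma \ref{lem:galois}, every permutation of the eigenvalues is induced by a field automorphism of $\C$ fixing $q$ and $\eps$. Composing $\nu$ with a suitable one gives the first claim.

Scale an eigenvector $\psi$ for $\lambda_k$ so that $\min_j\nu(\psi(j))=0$. We have
\begin{equation}\label{eq:eigen}
(d_j-\eps\lambda_k)\psi(j)=\eps\sum_{i\sim j}\psi(i),
\end{equation}
and $\nu(d_j-\eps\lambda_k)=0$ for $j\ne k$. Induction on $m$ gives $\nu(\psi(j))\ge\min\{m,\dist(j,k)\}$ for all $j$ and all integers $m\ge0$. Hence $\nu(\psi(k))=0$, and we may take $\psi=\psi_k$. Dividing \eqref{eq:eigen} by $\eps^{\dist(j,k)}$ and taking residues gives
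\[
(d_j-d_k)g_k(j)=\sum_{\substack{i\sim j\\ \dist(i,k)=\dist(j,k)-1}}g_k(i)\quad(j\neq k),\qquad g_k(k)=1.
\]
This yields the sum in \eqref{eq:paths}. It is a nonempty sum of monomials, each with coefficient $1$, in the algebraically independent quantities $(d_i-d_k)^{-1}$, $i\ne k$. So it is not zero.
\end{proof}

Lemma \ref{lem:valuation} has two immediate consequences. The matrix $\bigl(\psi_k(j)^2\bigr)_{j,k}$ reduces to the identity, so Condition (I) holds. Also, the $\lambda_k$ are linearly independent over $\QQ$, because the $d_k$ are.

\subsection{A bound valid for every graph}

\begin{proposition}\label{prop:nplusone}
There are $z^0,\ldots,z^n\in(\C^*)^n$ such that the only matrix $X$, of any rank, with $z^0,\ldots,z^n\in Z_X$ is $X=0$.
\end{proposition}

\begin{proof}
Let $z^0=(1,\ldots,1)$. For $1\le m\le n$, let $z^m$ have $m$-th coordinate $\zeta$ and all other coordinates $1$. Then
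\[
\lim_{\zeta\to\infty}\zeta^{-1}f_j(X,z^m)=\phi_m(j)\sum_{\ell\ne m}X_{m\ell}\phi_\ell(j).
\]
No $\phi_m(j)$ vanishes, by Lemma \ref{lem:galois}. So if all these limits are zero, $X$ is diagonal. If also $f_j(X,z^0)=0$ for all $j$, then $X=0$ by Condition (I). The linear maps $X\mapsto\bigl(f_j(X,z^0),\zeta^{-1}f_j(X,z^m)\bigr)_{j,m}$ thus converge to an injective map, and they are injective for large $\zeta$.
\end{proof}

\subsection{A large set $Z_X$ forces a Cauchy-like block}

\begin{definition}\label{def:cauchy}
Let $c\ge1$ be an integer. A set $K$ of eigenvalue indices is \emph{$c$-Cauchy} if there are a set $V_0\subset V$ and complex numbers $(\mu_k)_{k\in K}$, $(\delta_j)_{j\in V_0}$ such that
\begin{enumerate}
\item[(i)] $|V\setminus V_0|\le3c$;
\item[(ii)] no value occurs more than $c$ times among the $\mu_k$;
\item[(iii)] the matrix $\bigl((\mu_k-\delta_j)\phi_k(j)\bigr)_{j\in V_0,\,k\in K}$ has rank at most $c$.
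\end{enumerate}
\end{definition}

Condition (iii) bounds a displacement rank, a notion that goes back to \cite{KKM}. The model case is the complete graph. There $\phi_k(j)$ is proportional to $(q_j+1-\lambda_k)^{-1}$, so every $K$ is $1$-Cauchy.

\begin{proposition}\label{prop:structure}
Let $X\neq0$ have rank at most two, and let $K$ be the set of indices of its nonzero rows. Suppose that $Z_X$ has an irreducible component $Z$ of codimension $c\ge1$ in $(\C^*)^n$, and that $|K|\ge9c+4$. Then $K$ is $c$-Cauchy.
\end{proposition}

\begin{proof}
Write $X$ as in \eqref{eq:param}, with $\xi_k\ne0$ exactly when $k\in K$. Then $f_j(X,z)=\det\bigl(U_j(z),W_j(z)\bigr)$, where
\[
U_j(z)=\sum_k\phi_k(j)z_k\xi_k,\qquad W_j(z)=\sum_k\phi_k(j)z_k^{-1}\eta_k .
\]

\smallskip
\noindent{\bf Step 1.} {\em Let $b\in\C^n\setminus\{0\}$ and $\sigma\in\{1,-1\}$. Then $\sum_k\phi_k(j)b_kz_k^\sigma$ vanishes identically on $Z$ for at most $c$ vertices $j$.}

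Let $J$ be the set of these vertices and $S$ the support of $b$. The matrix $\Phi_{J,S}$ has a nonzero kernel. Since its minors are nonzero, $|J|<|S|$ and its rank is $|J|$. The image of $Z$ under $z\mapsto(z_k^\sigma)_k$ therefore lies in a linear subspace of codimension $|J|$. Hence $|J|\le c$.

\smallskip
\noindent{\bf Step 2.} {\em The vectors $W_j(z)$, $z\in Z$, span $\C^2$ for at most $2c$ vertices $j$.}

Suppose that $J$ is a set of $2c+1$ such vertices, and put
\[
M(z)=\bigl(\phi_k(j)\det(\xi_k,W_j(z))\bigr)_{j\in J,\ 1\le k\le n}.
\]
Let $L_0\subset\C$ be a countable algebraically closed field containing the entries of $\Phi$ and of all $\xi_k,\eta_k$. Then $Z$ is defined over $L_0$. Let $w\in Z$ be a generic point over $L_0$. Thus $L_0(w)$ has transcendence degree $n-c$ over $L_0$, and a Laurent polynomial over $L_0$ that vanishes at $w$ vanishes on $Z$.

The differentials of the functions $f_j(X,\cdot)$ at $w$ annihilate the tangent space of $Z$, so they span a space of dimension at most $c$. Hence
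\[
\Gamma=\Bigl\{\gamma\in\C^J:\ \sum_{j\in J}\gamma_j\,\frac{\partial f_j}{\partial z_k}(X,w)=0\text{ for all }k\Bigr\}
\]
has codimension at most $c$ in $\C^J$. Written out, its equations are $w_k^2\,x_k(\gamma)=y_k(\gamma)$, where
\[
x_k(\gamma)=\sum_{j\in J}\phi_k(j)\det\bigl(\xi_k,\gamma_jW_j(w)\bigr),\qquad
y_k(\gamma)=\sum_{j\in J}\phi_k(j)\det\bigl(\gamma_jU_j(w),\eta_k\bigr).
\]

Let $S$ be the set of $k$ for which the linear form $x_k$ is not identically zero on $\Gamma$. Choose $\gamma\in\Gamma$ with $x_k(\gamma)\ne0$ for all $k\in S$. Let $L_1$ be the field generated over $L_0$ by the coordinates of $\gamma_jU_j(w)$ and $\gamma_jW_j(w)$, $j\in J$. For each $j$ these two vectors have determinant zero, so $L_1$ has transcendence degree at most $3|J|$ over $L_0$. For $k\in S$ we have $w_k^2=y_k(\gamma)/x_k(\gamma)\in L_1$. Therefore
\[
n-c\le3|J|+(n-|S|),\qquad\text{that is,}\qquad|S|\le7c+3.
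\]

We can thus choose $K'\subset K\setminus S$ with $|K'|=2c+1$. The left kernel of $M(w)_{J,K'}$ contains $\Gamma$, so this matrix has rank at most $c$. As $w$ is generic, $\rank M(z)_{J,K'}\le c$ for every $z\in Z$.

The variety $Z\times Z$ is irreducible. By the choice of $J$, there are therefore $z,z'\in Z$ such that $W_j(z),W_j(z')$ is a basis of $\C^2$ for every $j\in J$. Take $\theta\in\C^2$ with $\det(\xi_k,\theta)\ne0$ for all $k\in K$, and write $\theta=\alpha_jW_j(z)+\alpha_j'W_j(z')$. Then
\[
\bigl(\phi_k(j)\det(\xi_k,\theta)\bigr)_{j\in J,\,k\in K'}=\diag(\alpha)M(z)_{J,K'}+\diag(\alpha')M(z')_{J,K'}.
\]
The right side has rank at most $2c$. The left side has rank $2c+1$ by Lemma \ref{lem:galois}, a contradiction.

\smallskip
\noindent{\bf Step 3.} {\em The Cauchy-like block.}

Some $\eta_k$ is nonzero. By Step 1, applied to one coordinate of $\eta$, at most $c$ of the $W_j$ vanish identically on $Z$. Let $V_0$ be the set of $j$ for which $W_j(Z)$ spans a line $\C\theta_j$. Together with Step 2 we get $|V\setminus V_0|\le3c$.

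For $j\in V_0$ we have $W_j=\beta_j\theta_j$ on $Z$, where $\beta_j$ is a nonzero regular function. Since $Z$ is irreducible and $\det(U_j,W_j)=0$ on $Z$, it follows that
\begin{equation}\label{eq:linear}
\det(U_j(z),\theta_j)=0=\det(\theta_j,W_j(z)),\qquad z\in Z,\ j\in V_0.
\end{equation}
The equations on the left are linear in $z$, and $Z$ has codimension $c$. Hence
\begin{equation}\label{eq:rank}
\rank\bigl(\phi_k(j)\det(\xi_k,\theta_j)\bigr)_{j\in V_0,\,k\in K}\le c.
\end{equation}

Suppose that $c+1$ of the vectors $\xi_k$, $k\in K$, lie on one line $\C\theta$. By \eqref{eq:rank} and Lemma \ref{lem:galois}, at most $c$ of the $\theta_j$ lie off this line. So at least $n-4c>c$ of them lie on it. Step 1 and \eqref{eq:linear} then give $\det(\xi_k,\theta)=\det(\theta,\eta_k)=0$ for all $k$. This means $X=0$, which is excluded.

Choose a basis of $\C^2$ in which all $\xi_k$, $k\in K$, and all $\theta_j$, $j\in V_0$, have nonzero first coordinate. They are then multiples of vectors $(1,\mu_k)$ and $(1,\delta_j)$. The preceding paragraph gives (ii), and \eqref{eq:rank} gives (iii).
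\end{proof}

\subsection{A Cauchy-like block forces a small cut-rank}

\begin{proposition}\label{prop:rigidity}
If $K$ is $c$-Cauchy, then $\min\{|K|,r\}\le18c+6$.
\end{proposition}

The idea is that the commutator of $A$ with $\diag(\delta_j)$ has a block of low rank, while most of the $\delta_j$ have algebraically independent residues. These residues can then be specialized to the indicator function of a cut.

\begin{proof}
We may assume $|K|\ge3c+1$. Put $m=\min\{|K|,r\}$ and choose disjoint sets $J^*,K^*\subset V$ of size $m$ with $\det A_{J^*,K^*}\ne0$. Enumerate the eigenvalues by the vertices in such a way that $K^*\subset K$, and take $\nu$ and $\psi_k$ from Lemma \ref{lem:valuation}. Condition (iii) remains true with $\psi_k$ in place of $\phi_k$.

\smallskip
\noindent{\bf Step 1.} {\em Normalization of $\mu$ and $\delta$.}

We may apply one M\"obius transformation to all the $\mu_k$ and $\delta_j$, provided that its pole is none of them. Indeed, this only multiplies the rows and columns of the matrix in (iii) by nonzero scalars.

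Among the subsets of $K$ with $c+1$ elements, choose one that maximizes $\min\nu(\mu_k-\mu_\ell)$, the minimum being taken over pairs in the subset. This minimum is finite by (ii). Let $k_1,k_2$ attain it, and apply $x\mapsto(x-\mu_{k_1})/(\mu_{k_2}-\mu_{k_1})$. Now at least $c+1$ of the $\mu_k$ are integral. By maximality, no residue is shared by more than $c$ of them. We assign the residue $\infty$ to nonintegral numbers.

Group the indices $k\in K$ into classes according to the residue of $\mu_k$. Adding classes with finite residue one at a time, we obtain a union of classes with between $c+1$ and $2c$ elements. Its complement in $K$ has at least $c+1$ elements.

Next apply $x\mapsto1/(x-x_0)$, where $x_0\in\QQ$ is not the residue of any $\mu_k$ or $\delta_j$. This makes all $\mu_k$ and $\delta_j$ integral, and it keeps distinct residues distinct. We obtain sets $K_1,K_2\subset K$ with
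\begin{equation}\label{eq:separate}
|K_1|=|K_2|=c+1,\qquad\{\tilde\mu_k:k\in K_1\}\cap\{\tilde\mu_k:k\in K_2\}=\emptyset.
\end{equation}

By (iii), any $c+1$ columns of the matrix are dependent. So there are numbers $a_k$, $k\in K_1\cup K_2$, such that
\begin{equation}\label{eq:relation}
\sum_{k\in K_p}a_k(\mu_k-\delta_j)\psi_k(j)=0,\qquad j\in V_0,\ p=1,2,
\end{equation}
and such that each $K_p$ contains an index with $a_k=1$.

The field $L=\QQ(\eps,a_k,\mu_k,d_k:k\in K_1\cup K_2)$ has transcendence degree at most $1+2c+2(2c+2)=6c+5$. Let $F$ be its residue field. Lifts of algebraically independent elements of $F$ are algebraically independent and generate a field on which $\nu$ is trivial, and $\eps$ is transcendental over such a field. So $F$ has transcendence degree at most $6c+4$ over $\QQ$.

\smallskip
\noindent{\bf Step 2.} {\em There is $V_1\subset V_0$ with $|V\setminus V_1|\le13c+6$ such that the residues $\tilde\delta_j$, $j\in V_1$, are algebraically independent over $\QQ$.}

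For $p=1,2$ define
\[
h_p(j)=\min_{k\in K_p}\bigl(\nu(a_k)+\dist(j,k)\bigr),
\]
and let $S_p(j)\subset K_p$ be the set of indices attaining this finite minimum. Fix a total order $\prec_p$ on $V$ such that $h_p(i)<h_p(j)$ implies $i\prec_pj$. Put
\[
F_{p,j}=F(d_i:i\prec_pj),
\]
and call $j$ \emph{$p$-free} if $d_j$ is transcendental over $F_{p,j}$.

The number of $p$-free vertices is the transcendence degree of $F(d_1,\ldots,d_n)$ over $F$, which is at least $n-(6c+4)$. The $2c+2$ vertices of $K_1\cup K_2$ are neither $1$-free nor $2$-free. Let $V_1$ consist of the vertices of $V_0$ that are both $1$-free and $2$-free. Then
\[
|V\setminus V_1|\le3c+2(6c+4)-(2c+2)=13c+6.
\]

Fix $j\in V_1$ and $p\in\{1,2\}$, and pick $k_0\in S_p(j)$. Divide \eqref{eq:relation} by $a_{k_0}\eps^{\dist(j,k_0)}$ and take residues. By Lemma \ref{lem:valuation}, the terms with $k\notin S_p(j)$ disappear, and we get
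\begin{equation}\label{eq:reduced}
\sum_{k\in S_p(j)}\beta_k\,\frac{\tilde\mu_k-\tilde\delta_j}{d_j-d_k}=0,
\qquad \beta_k=b_k\,(d_j-d_k)g_k(j)\ne0.
\end{equation}
Here $b_k\in F\setminus\{0\}$ is the residue of $\eps^{\dist(j,k)-\dist(j,k_0)}a_k/a_{k_0}$.

By \eqref{eq:paths}, $(d_j-d_k)g_k(j)$ involves only those $d_i$ for which $i\ne j$ lies on a shortest path from $j$ to $k$. For such $i$ and $k\in S_p(j)$,
\[
h_p(i)\le\nu(a_k)+\dist(i,k)<\nu(a_k)+\dist(j,k)=h_p(j).
\]
Hence $\beta_k\in F_{p,j}$. Consider
\[
R_{p,j}(x)=\Bigl(\sum_{k\in S_p(j)}\frac{\beta_k\tilde\mu_k}{x-d_k}\Bigr)\Big/\Bigl(\sum_{k\in S_p(j)}\frac{\beta_k}{x-d_k}\Bigr)\in F_{p,j}(x).
\]
The denominator is a nonzero rational function, because the $d_k$ are distinct. Since $j$ is $p$-free, it does not vanish at $d_j$, and \eqref{eq:reduced} gives $\tilde\delta_j=R_{p,j}(d_j)$. There are two possibilities.
\begin{itemize}
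\item If $R_{p,j}$ is constant, comparison of the poles shows that $\tilde\delta_j=\tilde\mu_k\in F$ for $k\in S_p(j)$.
\item If $R_{p,j}$ is not constant, then $\tilde\delta_j$ is transcendental over $F_{p,j}$.
\end{itemize}

Suppose that $R_{1,j}$ is constant. Then $\tilde\delta_j\in F$, so $R_{2,j}$ is constant as well. Thus $\tilde\delta_j$ belongs to both sets of residues in \eqref{eq:separate}, which is impossible. Therefore, for every $j\in V_1$, the residue $\tilde\delta_j$ lies in $F_{1,j}(d_j)$ and is transcendental over $F_{1,j}$. In particular $F_{1,j}$ contains $\tilde\delta_i$ for all $i\in V_1$ with $i\prec_1j$. This proves the algebraic independence.

\smallskip
\noindent{\bf Step 3.} {\em The commutator.}

Set $\delta_j=0$ for $j\notin V_0$, and define
\[
D=\diag(\delta_j)_{j\in V},\quad M=\diag(\mu_k)_{k\in K},\quad\Lambda=\diag(\lambda_k)_{k\in K},\quad\Psi=\bigl(\psi_k(j)\bigr)_{j\in V,\,k\in K}.
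\]
Let $Y=D\Psi-\Psi M$. By (iii) and (i), $\rank Y_{V_0,K}\le c$ and $\rank Y\le4c$. From $H\Psi=\Psi\Lambda$ and $M\Lambda=\Lambda M$ we obtain
\[
(DA-AD)\Psi=(HD-DH)\Psi=HY-Y\Lambda.
\]
The rows of this matrix indexed by $V_0$ thus have rank at most $5c$.

The matrices $D$ and $\Psi$ have integral entries, and $\psi_k$ reduces to the $k$-th coordinate vector. Taking residues does not increase the rank, so
\[
\rank\bigl(A_{jk}(\tilde\delta_j-\tilde\delta_k)\bigr)_{j\in J^*\cap V_1,\ k\in K^*\cap V_1}\le5c.
\]
By Step 2, the minors of order $5c+1$ vanish as polynomials in the $\tilde\delta_j$. Substitute $1$ for $\tilde\delta_j$ when $j\in J^*$, and $0$ when $j\in K^*$. This gives $\rank A_{J^*\cap V_1,K^*\cap V_1}\le5c$.

Since $J^*$ and $K^*$ are disjoint, this submatrix is obtained from the invertible matrix $A_{J^*,K^*}$ by deleting at most $13c+6$ rows and columns in total. Hence $m\le18c+6$.
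\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

We first show that $\mathcal B_N\ne(\C^*)^{nN}$. For $N\ge n+1$ this follows from Proposition \ref{prop:nplusone}. So assume $N\ge96n/r$.

For $X\ne0$ of rank at most two, let $s(X)$ be the larger of its number of nonzero rows and its number of nonzero columns. We claim that every irreducible component of $Z_X$ has codimension
\begin{equation}\label{eq:codim}
c\ge\frac{\min\{s(X),r\}}{24}.
\end{equation}
Transposing $X$ replaces $Z_X$ by its image under coordinatewise inversion. So we may assume that $X$ has $s(X)$ nonzero rows. Proposition \ref{prop:nplusone} gives $c\ge1$. Either $s(X)\le9c+3$, or Propositions \ref{prop:structure} and \ref{prop:rigidity} apply. In both cases $\min\{s(X),r\}\le18c+6\le24c$, which is \eqref{eq:codim}.

We now count dimensions, as in \cite{BCE,CEHV}, separately for each value $1\le s\le n$ of $s(X)$. By \eqref{eq:param}, the classes $[X]$ with $\rank X\le2$ and $s(X)=s$ form a constructible set of dimension at most $4s-1$. Since $n\min\{s,r\}\ge sr$, inequality \eqref{eq:codim} shows that $(Z_X)^N$ is empty or has codimension at least
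\[
\frac{96n}{r}\cdot\frac{\min\{s,r\}}{24}\ge4s.
\]
The union of these sets $(Z_X)^N$ therefore has dimension at most $(4s-1)+(nN-4s)<nN$. So $\mathcal B_N$ is a proper Zariski closed subset of $(\C^*)^{nN}$.

In either case, let $P$ be a nonzero Laurent polynomial vanishing on $\mathcal B_N$. The $\lambda_k$ are linearly independent over $\QQ$, so distinct monomials of $P$, evaluated at $(z(t_1),\ldots,z(t_N))$, are distinct characters of $\R^N$. Hence $P(z(t_1),\ldots,z(t_N))$ is not identically zero, and Lemma \ref{lem:onetuple} finishes the proof. \qed

\begin{remark}
The last paragraph also applies to a nonzero maximal minor of the linear system in Proposition \ref{prop:nplusone}. So, for generic $Q$, almost every tuple of $n+1$ times determines every density matrix. This number is optimal on every graph, because $N$ times give at most $N(n-1)+1$ independent linear conditions, and $n^2$ are needed.
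\end{remark}

\section{Obstructions}\label{sec:obstructions}

\subsection{States with momentarily stationary density}

Call $a\in\C^V$ \emph{balanced} if $\overline{a(j)}\,(H_Qa)(j)$ is real for every $j$. This says that the probability current of $a$ has zero divergence, and it does not depend on $Q$. Divergence-free currents also underlie the counterexample in $\R^2$ of \cite[Theorem C]{PRT}.

\begin{lemma}\label{lem:balanced}
Suppose that $a\ne0$ is not an eigenvector of $H_Q$ and that $e^{-itH_Q}a$ is balanced for all $t\in\tau$. Then $\tau$ does not do phase retrieval.
\end{lemma}

\begin{proof}
Put $u_0=a+iH_Qa$ and $v_0=a-iH_Qa$. For $t\in\tau$ and $b=e^{-itH_Q}a$,
\[
|e^{-itH_Q}u_0(j)|^2-|e^{-itH_Q}v_0(j)|^2=-4\operatorname{Im}\bigl(\overline{b(j)}\,(H_Qb)(j)\bigr)=0.
\]
If $v_0=\omega u_0$, then $i(1+\omega)H_Qa=(1-\omega)a$. This forces $a$ to be zero or an eigenvector.
\end{proof}

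\subsection{Graphs of small cut-rank}

\begin{lemma}\label{lem:subspace}
There is a complex subspace $\mathcal W\subset\C^V$ of codimension at most $3r(G)$ all of whose elements are balanced.
\end{lemma}

\begin{proof}
Choose disjoint sets $J,K\subset V$ of size $r=r(G)$ with $A_{J,K}$ invertible, and put
\[
\mathcal W=\{a\in\C^V:\ a=0\text{ on }J\cup K,\quad Aa=0\text{ on }J\}.
\]
Let $i,j$ be distinct vertices outside $J\cup K$. The sets $J\cup\{i\}$ and $K\cup\{j\}$ are disjoint, so the corresponding block of $A$ has rank $r$. Its Schur complement vanishes:
\[
A_{ij}=A_{i,K}A_{J,K}^{-1}A_{J,j}.
\]
Put $\kappa_i=A_{i,K}A_{J,K}^{-1}A_{J,i}\in\R$. For $a\in\mathcal W$ and $i\notin J\cup K$, we get
\[
(Aa)(i)=A_{i,K}A_{J,K}^{-1}(Aa)|_J-\kappa_ia(i)=-\kappa_ia(i).
\]
Thus $\overline{a(i)}(H_Qa)(i)=(q_i+\kappa_i)|a(i)|^2$ is real. On $J\cup K$ this product is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\textup{(b)}]
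Let $\tau$ consist of $N<(n-1)/(3r)$ times. With $\mathcal W$ as in Lemma \ref{lem:subspace}, the space $\bigcap_{t\in\tau}e^{itH_Q}\mathcal W$ has dimension at least $n-3rN\ge2$. If it contains a nonzero vector that is not an eigenvector, Lemma \ref{lem:balanced} applies.

Otherwise $H_Q$ has a multiple eigenvalue. As observed in \cite[Section 4.1]{JM}, phase retrieval then fails for every set of times. Indeed, if $\phi,\phi'$ are real orthonormal vectors in the eigenspace, then $\phi+i\phi'$ and $\phi-i\phi'$ are not proportional and give the same data.
\end{proof}

\subsection{Particular families of graphs}

\begin{proof}[Proof of Corollary \ref{cor:families}]
(1) Let $S$ be one colour class of a spanning tree. The matrix $A_{S,V\setminus S}$ has no zero row and no zero column. A basis of its column space consists of at most $r(G)$ columns. Their supports cover $S$, and each has at most $d$ elements. So $|S|\le d\,r(G)$, and likewise $|V\setminus S|\le d\,r(G)$. Hence $r(G)\ge n/(2d)$, and Theorem \ref{thm:main}(a) applies.

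(2) Take a uniformly random graph and a fixed set $S$ of $m=\lceil0.48n\rceil$ vertices. A real subspace of dimension $i$ contains at most $2^i$ vectors with entries in $\{0,1\}$. So the rows of $A_{S,V\setminus S}$ are dependent with probability at most $\sum_{i<m}2^{i-(n-m)}<2^{2m-n}$, which tends to $0$. The graph is also connected with probability tending to $1$. When both properties hold, $96n/r(G)\le200$.

(3) A nonzero term of $\det A_{J,K}$, with $J\cap K=\emptyset$, is a matching. So $r(G)\le m$. Conversely, split the endpoints of a maximum matching into sets $J$ and $K$ according to the bipartition of the tree. A forest has at most one perfect matching, so $\det A_{J,K}=\pm1$. Thus $r(G)=m$.

(4) The upper bound is in Theorem \ref{thm:main}(a). For the complete graph, let $\mathcal W=\{a:\sum_ja(j)=0\}$. On this hyperplane, $(H_Qa)(j)=(q_j+1)a(j)$ for all $j$. For the star with centre $o$, let $\mathcal W=\{a:a(o)=0\}$. On this hyperplane, $(H_Qa)(j)=q_ja(j)$ at every leaf.

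In both cases $\mathcal W$ consists of balanced vectors. It contains no eigenvector, because eigenvectors have no zero entry (Lemma \ref{lem:galois}) and the $q_j$ are distinct. Given $n-1$ times, the hyperplanes $e^{itH_Q}\mathcal W$ have a common nonzero vector. This vector is not an eigenvector, so Lemma \ref{lem:balanced} applies.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For a generic potential on a connected graph, the number of observation times needed for phase retrieval is of order $n/r(G)$, and no potential does better by more than a constant factor. For $B_2$ spectra, uniqueness is equivalent to Conditions (S) and (D).

The constants $1/3$ and $96$ have not been optimized, and our method does not give the exact value of $N(G,Q)$. We do not know whether four times suffice on a path, which would match the optimum for arbitrary orthonormal bases. For complete graphs and stars, the choice between $n$ and $n+1$ is left open in general.

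The upper bound in Theorem \ref{thm:main} uses the algebraic independence of the potential, so it does not cover $Q=0$. In that case Theorem \ref{thm:criterion} applies when the Laplacian spectrum is a $B_2$-set. Finally, the proofs give no quantitative stability estimate, and it would be useful to know how the conditioning depends on the graph and on the number of times.

\end{document}
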